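\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumerate,hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ga}{\gamma^\alpha}
\newcommand{\sd}{\,\triangle\,}

\title{Hausdorff rates for half-mass conformal regions in Hilbert space,\\
and their optimality near Gaussian laws}
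\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The half-mass conformal region scores a point by the radius of the smallest
ball around it that holds a majority of the sample. We study the Hausdorff
distance from this region to its population target for data in a separable
Hilbert space. Under a bound on the mass of thin shells and regularity at the
target level, the error is $O(n^{-1/3}+\eta)$ in every dimension when a small
fraction $\eta$ of the sample is corrupted. For a nondegenerate
infinite-dimensional Gaussian law with covariance eigenvalues
$\lambda_1\ge\lambda_2\ge\cdots$, the region is root-$n$ consistent if and
only if $\sum_j(\lambda_j/j)^{1/3}<\infty$. If moreover $j^p\lambda_j$ is
almost decreasing for some $p>1$, we find the exact order of the error and
prove that it is the minimax rate over a small density-ratio neighbourhood of
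the Gaussian law. For Brownian motion in $L^2[0,1]$ this rate is
$n^{-1/2}(\log n)^{3/4}$.
\end{abstract}

\section{Introduction}

Conformal prediction turns any symmetric score into a prediction region with
finite-sample coverage under exchangeability \cite{vovk}. Since the guarantee
ignores the dimension, the method is attractive for functional data
\cite{lrw15}. Coverage says nothing, however, about the shape of the region.
To read the region as an estimate of a population set, one needs a separate
analysis. In finite dimension such analyses exist for density-based scores
\cite{lrw13,ohn}.

Cholaquidis, Joly and Moreno \cite{cjm} proposed a robust score that needs no
density, the half-mass radius $\delta_P(z):=\inf\{r>0:P(B(z,r))>1/2\}$. In
$\R^d$, under regularity assumptions, they show that the conformal region
approaches a sublevel set of $\delta_P$ at rate $(\log n/n)^{1/2}$ in
symmetric-difference probability. For the Hausdorff distance they prove
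consistency, without a rate, of the plug-in set at the true level. The
procedure uses only distances and so applies unchanged to curves. Their
analysis does not, because it rests on the Vapnik--Chervonenkis dimension
$d+1$ of Euclidean balls \cite{dudley}.

Related functionals raise the same difficulty. Rates for the distance to a
measure, which averages squared mass radii \cite{ccm}, are given in
\cite{cmm}. Uniform root-$n$ results for the masses of balls are obtained in
\cite{dcm} for totally bounded metric spaces under an entropy condition. The
central set of a Gaussian process has nonempty interior, so it is not totally
bounded.

In this work we replace the dimension by a functional of the covariance
spectrum $\lambda_1\ge\lambda_2\ge\cdots$, normalized to have sum one. Put
\begin{equation}\label{eq:rates}
r_n:=\frac1{\sqrt n}\Big(1+\sum_{j:\,\lambda_j\ge j^2/n^2}
\Big(\frac{\lambda_j}{j}\Big)^{1/3}\Big)^{3/4},\qquad
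h_n:=\min_{m\ge1}\Big\{\frac mn+\Big(\frac1m\sum_{j>m}\lambda_j\Big)^{1/2}\Big\}.
\end{equation}
Both quantities are at most an absolute constant times $n^{-1/3}$. For $r_n$
this follows from $\lambda_j\le1/j$, and for $h_n$ from the choice
$m=\lceil n^{2/3}\rceil$.

\paragraph{Our contribution.}
\begin{itemize}
\item Under a bound on the mass of thin shells (Assumption~\ref{A1}), the
empirical measure converges uniformly over bounded families of balls at rate
$r_n+h_n$ (Theorem~\ref{thm:vc}).

\item If the target level is also regular (Assumption~\ref{A2}), the full
conformal region has Hausdorff error $O(r_n+h_n+\eta)$ when a small fraction
$\eta$ of the sample is replaced arbitrarily (Theorem~\ref{thm:upper}).

\item For every nondegenerate infinite-dimensional Gaussian law, the region is
root-$n$ consistent in Hausdorff distance exactly when
$\sum_j(\lambda_j/j)^{1/3}<\infty$ (Theorem~\ref{thm:iff}).

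\item If in addition $j^p\lambda_j$ is almost decreasing for some $p>1$, the
error at the Gaussian law has order $r_n$. The minimax rate under
contamination, over laws with density ratio close to one, is then $r_n+\eta$
(Theorem~\ref{thm:minimax}). The conformal region attains it without knowing
the spectrum or $\eta$.
\end{itemize}

Brownian motion falls just on the wrong side of the threshold, with rate
$n^{-1/2}(\log n)^{3/4}$. Rougher processes give every polynomial exponent
between $1/3$ and $1/2$ (Corollary~\ref{cor:examples}). The power $3/4$ also
appears in the grid matching theorem of Leighton and Shor \cite{ls}, which
Talagrand \cite{tal} explained through the geometry of ellipsoids. Our
chaining follows his idea of adapting the approximations to the point being
approximated. We end the chain with the Gaussian perturbation argument of
PAC-Bayesian margin bounds \cite{lst}. The minimax bound applies the
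second-moment method for mixtures \cite{is} to nested shells around a hidden
centre.

\paragraph{Organization.}
Section~\ref{sec:conf} recalls the procedure, and Section~\ref{sec:target}
describes its target and our assumptions. Section~\ref{sec:upper} contains the
upper bounds and Section~\ref{sec:lower} the lower bounds. Three auxiliary
results are proved in Appendix~\ref{app}. The standard concentration and
comparison inequalities that we use can be found in \cite{blm}.

\section{Conformal inference with the half-mass radius}\label{sec:conf}

Let $\HH$ be a real separable Hilbert space. We write $B(z,r)$ for closed
balls and $d_H$ for the Hausdorff distance. For a Borel probability $P$ and
$m\in[0,1)$, let $\delta_{P,m}(z):=\inf\{r>0:P(B(z,r))>m\}$ and
$\delta_P:=\delta_{P,1/2}$. These functions are $1$-Lipschitz. If $P_n$ is the
empirical measure of $\aleph_n=(X_1,\dots,X_n)$, then $\delta_{P_n}(z)$ is the
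$\mathbf k$-th smallest of the distances $\|X_i-z\|$, where
$\mathbf k=\lfloor n/2\rfloor+1$.

For $y\in\HH$, let $R_i(y)$ be the half-mass radius at $X_i$ of the empirical
measure in which $X_i$ is replaced by $y$. For $\alpha\in(0,1)$, the full
conformal region of \cite{cjm} is
\begin{equation}\label{eq:gamma}
\ga(\aleph_n)=\big\{y:\ \#\{i\le n:R_i(y)<\delta_{P_n}(y)\}<(1-\alpha)(n+1)\big\}.
\end{equation}
It contains an exchangeable new observation with probability at least
$1-\alpha$.

From now on $X,X_1,X_2,\dots$ are i.i.d.\ with law $P$. An
\emph{$\eta$-contamination} of $\aleph_n$ is any random $n$-tuple
$\tilde\aleph_n$ that differs from $\aleph_n$ in at most $\eta n$ places. It
may depend on $\aleph_n$ and on additional randomness.

\section{The population target}\label{sec:target}

\begin{definition}
Let $Q_b:=\{z:\delta_P(z)\le b\}$ and
$\beta_\alpha:=\inf\{b:P(Q_b)\ge1-\alpha\}$. The \emph{calibrated central
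region} of $P$ is $Q(P):=Q_{\beta_\alpha}$.
\end{definition}

Fix a positive operator $\Sigma$ of trace one, with orthonormal eigenbasis
$(e_j)$ and eigenvalues $\lambda_1\ge\lambda_2\ge\cdots>0$. In finite
dimension the sequence is completed by zeros. Write
$\sigma_j:=\lambda_j^{1/2}$ and $\|z\|_\Sigma:=\|\Sigma^{1/2}z\|$. We
parametrize balls by
\[
A(z,t):=\{x:\|x\|^2-2\langle x,z\rangle\le t\},\qquad\text{so that}\qquad
B(z,r)=A(z,r^2-\|z\|^2).
\]

\begin{assumption}[Thin shells]\label{A1}
There is $\Lambda$ such that, for all $z,z'\in\HH$ and $t,t'\in\R$,
\[
P\big(A(z,t)\sd A(z',t')\big)\le\Lambda\big(\|z-z'\|_\Sigma+|t-t'|\big).
\]
\end{assumption}

By Lemma~\ref{lem:shell}, a second moment and a bound on the conditional
density of two principal components suffice. The next assumption is a
quantitative version of the three conditions in \cite{cjm}.

\begin{assumption}[Regular level]\label{A2}
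There are $\kappa>0$, $u_0\in(0,1/4)$ and $R\ge2\beta_\alpha+2$, with
$P(B(0,R/2))\ge3/4$, such that for all $u\in(0,u_0]$:
\begin{enumerate}[(i)]
\item $\delta_{P,1/2+u}(z)-\delta_{P,1/2-u}(z)\le\kappa u$ whenever $\|z\|\le R$;
\item $P(Q_{\beta_\alpha-\kappa u})\le1-\alpha-u$ and
$P(Q_{\beta_\alpha+\kappa u})\ge1-\alpha+u$;
\item $d_H(Q_{\beta_\alpha-u},Q_{\beta_\alpha+u})\le\kappa u$.
\end{enumerate}
\end{assumption}

Throughout, $P_0:=N(0,\Sigma)$, and whenever $P_0$ appears $\HH$ is
infinite-dimensional. The procedure commutes with translations and dilations,
so this covers every infinite-dimensional Gaussian law with injective
covariance. Define
\[
\PP_a:=\{P\ll P_0:\ |dP/dP_0-1|\le a\}.
\]

\begin{prop}\label{prop:gauss}
There is $a_0=a_0(\Sigma,\alpha)>0$ such that all $P\in\PP_{a_0}$ satisfy
Assumptions~\ref{A1} and~\ref{A2} with common constants. Uniformly over these
laws,
\begin{equation}\label{G1}
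P(B(z,r'))-P(B(z,r))\ge\frac{c\,(r'-r)}{1+\|z\|}
\end{equation}
whenever $r<r'$ and both masses lie in $[1/4,3/4]$, and
\begin{equation}\label{G2}
P\big(B(z,r)\sd B(z',r')\big)\le C(\|z-z'\|+|r-r'|)
\end{equation}
for centres and radii in any fixed bounded set. The set $Q(P_0)$ is closed,
bounded, convex and invariant under sign changes of the coordinates, and $0$
is an interior point.
\end{prop}

The proof is given in Appendix~\ref{app}.

\section{Exponential bounds and rates}\label{sec:upper}

\subsection{Empirical process tools}

The following inequality takes the place of the Vapnik--Chervonenkis bound.

\begin{thm}\label{thm:vc}
Under Assumption~\ref{A1}, for every $R\ge1$ there is $C=C(\Lambda,R)$ such
that, for all $n\ge1$ and $x>0$, with probability at least $1-e^{-x}$,
\[
\sup_{\|z\|\le R,\ 0\le r\le R}|P_n(B(z,r))-P(B(z,r))|
\le C(r_n+h_n)+\sqrt{x/(2n)} .
\]
\end{thm}

\begin{proof}
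Put $\rho:=r_n+h_n$. By the bounded differences inequality, it suffices to
bound the expected supremum by $C\rho$.

\emph{Step 1: parametrization.} For $\theta\in\ell^2$ let
$A_\theta:=A(2R^2\sum_j\theta_{j+1}e_j,\,2R^2\theta_1)$. Each ball in the
statement is some $A_\theta$ with $\|\theta\|<1$. Set $\mu_1:=1$,
$\mu_{j+1}:=\sigma_j$ and $|\theta|_\mu^2:=\sum_j\mu_j^2\theta_j^2$.
Assumption~\ref{A1} gives
\begin{equation}\label{eq:lip}
P(A_\theta\sd A_{\theta'})\le C|\theta-\theta'|_\mu .
\end{equation}
Increase $\theta_1$ slightly, and then approximate $\theta$ closely by a
finitely supported rational vector. This leaves $P_n(A_\theta)$ unchanged and
moves $P(A_\theta)$ arbitrarily little. By monotone convergence, we may
therefore restrict $\theta$ to the unit ball of $\R^N$, for $N$ arbitrarily
large, provided that our bounds do not depend on $N$.

Choose $K\ge1$ with $2n\rho\le2^K<4n\rho$. For $0\le l\le K$ let
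$I_l:=\{j:2^l\le j<2^{l+1}\}$ and $s_l:=\mu_{2^l}$. If $l\ge1$ and
$s_l\ge2^l/n$, then all $j\in I_{l-1}$ occur in the sum defining $r_n$, and
together they contribute at least $(2^ls_l)^{2/3}/2$. For the other $l\ge1$ we
have $2^ls_l\le4^l/n$. Hence
\begin{equation}\label{eq:S}
\Big(\sum_{l\le K}(2^ls_l)^{2/3}\Big)^{3/4}
\le C\big(\sqrt n\,r_n+2^K/\sqrt n\big)\le C\sqrt n\,\rho .
\end{equation}
The minimizer $m$ in the definition of $h_n$ satisfies $m\le nh_n\le2^{K-1}$.
Therefore
\begin{equation}\label{eq:tail}
\sum_{j>2^K}\mu_j^2\le2^K\rho^2,\qquad\text{and so}\qquad\mu_{2^{K+1}}\le\rho .
\end{equation}

\emph{Step 2: adapted approximations.} Let $\theta^{(l)}$ be the restriction
of $\theta$ to $I_l$. Let $a_l$ be the smallest element of
$\{1,1/2,\dots,2^{-l}\}$ that is at least $\|\theta^{(l)}\|$, so that
$\sum_la_l^2\le6$. For $l\le k\le K$ fix a $4^{l-k}$-net of the unit ball of
$\R^{I_l}$ with at most $(3\cdot4^{k-l})^{2^l}$ points. On each $I_l$ with
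$l\le k$, let $\pi_k\theta$ be $a_l$ times a net point nearest to
$\theta^{(l)}/a_l$. Set its other coordinates to zero. The \emph{label}
$(a_0,\dots,a_k,\pi_k\theta)$ takes at most
\[
(k+1)!\prod_{l\le k}(3\cdot4^{k-l})^{2^l}\le\exp(C2^k)
\]
values. The $|\cdot|_\mu$-distance from $\pi_k\theta$ to the restriction of
$\theta$ to $I_0\cup\dots\cup I_K$ is at most
\[
d_k:=\sum_{l\le K}\min\{1,4^{l-k}\}\,a_ls_l .
\]
By subadditivity of the square root, H\"older's inequality and \eqref{eq:S},
\begin{equation}\label{eq:holder}
\sum_{k\le K}\sqrt{2^kd_k}\le C\sum_{l\le K}\sqrt{a_l2^ls_l}
\le C\Big(\sum_la_l^2\Big)^{1/4}\Big(\sum_l(2^ls_l)^{2/3}\Big)^{3/4}
\le C\sqrt n\,\rho .
\end{equation}
In particular, $d_K\le Cn\rho^2/2^K\le C\rho$.

\emph{Step 3: the chain.} Let $f_0:=\1_{A_{\pi_0\theta}}$ and
$f_k:=\1_{A_{\pi_k\theta}}-\1_{A_{\pi_{k-1}\theta}}$. The function $f_k$
ranges over at most $\exp(C2^k)$ possibilities, and $Pf_k^2\le Cd_{k-1}$ for
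$k\ge1$ by \eqref{eq:lip}. Let $y\ge1$. By Bernstein's inequality and a union
bound, with probability at least $1-e^{-y}$,
\[
|(P_n-P)f_k|\le Cy\Big(\sqrt{2^kPf_k^2/n}+2^k/n\Big)
\qquad\text{for all }k\le K\text{ and all }\theta .
\]
Sum over $k$, use \eqref{eq:holder}, and integrate the tail. This gives
$\E\sup_\theta|(P_n-P)(A_{\pi_K\theta})|\le C\rho$.

\emph{Step 4: the remainder.} Write $\pi=\pi_K\theta$. By \eqref{eq:tail},
$|\theta-\pi|_\mu\le d_K+\rho\le C\rho$, so $P(A_\theta\sd A_\pi)\le C\rho$.
It remains to prove that $\E\sup_\theta P_n(A_\theta\sd A_\pi)\le C\rho$.

Let $g\in\R^N$ have independent centred Gaussian coordinates, with variance
$2^{-l}(4^{l-K}a_l)^2$ on $I_l$ and variance $2^{-K}$ for $j\ge2^{K+1}$. Its
law depends only on the level-$K$ label of $\theta$, and
$\E|g|_\mu^2\le d_K^2+\rho^2$ by \eqref{eq:tail}. Whether a given point lies
in $A_\theta$ is decided by the sign of an affine function of $\theta$. As $g$
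is symmetric, replacing $\theta$ by $\theta+g$ preserves the answer with
probability at least $1/2$. Thus
\begin{equation}\label{eq:perturb}
P_n(A_\theta\sd A_\pi)\le2\,\E_gP_n(A_{\theta+g}\sd A_\pi),
\qquad\text{while}\qquad\E_gP(A_{\theta+g}\sd A_\pi)\le C\rho .
\end{equation}

Let $\nu_\theta$ be the law of $(\theta+g,\pi)$. Let $\nu$ be the law of
$(\pi+g,\pi)$ when the level-$K$ label is drawn uniformly at random. The
Kullback--Leibler divergence between the laws of $\theta+g$ and $\pi+g$ is at
most $\frac12(\sum_{l\le K}2^l+2^K)$. Adding the logarithm of the number of
labels gives $\mathrm{KL}(\nu_\theta\,|\,\nu)\le C2^K$. Now put
\[
Z:=\int\exp\{n(P_n-2P)(A_\vartheta\sd A_{\vartheta'})\}\,d\nu(\vartheta,\vartheta').
\]
We have $\E Z\le1$, because $1+(e-1)p\le e^{2p}$ for $p\ge0$. The variational
formula for relative entropy shows that, simultaneously for all $\theta$,
\[
n\,\E_g(P_n-2P)(A_{\theta+g}\sd A_\pi)\le C2^K+\log Z\le Cn\rho+Z .
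\]
With \eqref{eq:perturb}, this yields
$\sup_\theta P_n(A_\theta\sd A_\pi)\le C\rho+2Z/n$. Taking expectations
completes the proof.
\end{proof}

\subsection{Hausdorff convergence of the conformal region}

We pass from balls to the conformal region by the bracketing argument of
\cite{cjm}, applied uniformly in the query point.

\begin{thm}\label{thm:upper}
Under Assumptions~\ref{A1} and~\ref{A2} there are $c,C>0$, depending only on
$\Lambda,\kappa,u_0,R$, with the following property. Let $x>0$, and suppose
that $\epsilon:=r_n+h_n+\eta+\sqrt{x/n}\le c$. Then, with probability at least
$1-3e^{-x}$, every $\eta$-contamination of $\aleph_n$ satisfies
\[
d_H\big(\ga(\tilde\aleph_n),Q(P)\big)\le C\epsilon .
\]
\end{thm}

\begin{proof}
Write $\beta=\beta_\alpha$. Let $\epsilon_0$ be the bound in
Theorem~\ref{thm:vc}, and set $u:=\epsilon_0+\eta+1/n\le C\epsilon$. For $c$
small, $\max\{u,5\kappa u\}\le u_0$. By Theorem~\ref{thm:vc} and Hoeffding's
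inequality, with probability at least $1-3e^{-x}$ the conclusion of that
theorem holds together with
\begin{equation}\label{eq:counts}
P_n(Q_{\beta-\kappa u})\le1-\alpha-u+\epsilon_0,\qquad
P_n(Q_{\beta+\kappa u})\ge1-\alpha+u-\epsilon_0 .
\end{equation}
We work on this event.

Let $\tilde P$ be the empirical measure of $\tilde\aleph_n$, possibly with one
point replaced. It is within $u$ of $P$ on all the balls of
Theorem~\ref{thm:vc}. We claim that
\begin{equation}\label{eq:bracket}
Q_{b-2\kappa u}\subset\{\delta_{\tilde P}\le b\}\subset Q_{b+2\kappa u}
\qquad\text{for }b\le R/2 .
\end{equation}
If $z$ lies in either of the first two sets, then $B(z,R/2)$ must meet
$B(0,R/2)$, so $\|z\|\le R$ and Assumption~\ref{A2}(i) applies. If
$z\in Q_{b-2\kappa u}$, then $\delta_{P,1/2+u}(z)<b$, and hence
$\tilde P(B(z,b))>1/2$. If $\delta_{\tilde P}(z)\le b$, then
$P(B(z,b))>1/2-u$, and hence $\delta_P(z)\le b+\kappa u$. This proves
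\eqref{eq:bracket}.

Let $y\in Q_{\beta-5\kappa u}$. Its score is at most $\beta-3\kappa u$, so
every observation with a smaller score lies in $Q_{\beta-\kappa u}$. By
\eqref{eq:counts}, $\tilde\aleph_n$ has at most $n(1-\alpha)$ such points, and
so $y\in\ga(\tilde\aleph_n)$.

Let $y\notin Q_{\beta+5\kappa u}$. Its score exceeds $\beta+3\kappa u$, and
hence exceeds the score of every observation in $Q_{\beta+\kappa u}$. There
are at least $n(1-\alpha)+1$ of these, and so $y\notin\ga(\tilde\aleph_n)$.

Thus $\ga(\tilde\aleph_n)$ and $Q(P)$ both lie between $Q_{\beta-5\kappa u}$
and $Q_{\beta+5\kappa u}$. Assumption~\ref{A2}(iii) finishes the proof.
\end{proof}

\section{Optimality near Gaussian laws}\label{sec:lower}

In this section $Q:=Q(P_0)$, $\beta$ is its level, and
$Y_z:=\|X-z\|^2-\beta^2$. Expectations of functions of $X$ are taken under
$P_0$. Constants may depend on $\Sigma$ and $\alpha$, but not on $n$ or on the
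integer $K$ below. For $z\in\partial Q$ we have $P_0(B(z,\beta))=1/2$.

\subsection{The boundary of the central set}

A change of threshold cannot compensate for an oscillation of the score along
$\partial Q$.

\begin{lem}\label{lem:osc}
Let $f$ be $1$-Lipschitz, and suppose that
$\{f\le b\}\subset S\subset\{f\le b+\omega\}$. Then
$2d_H(S,Q)\ge f(z')-f(z)-\omega$ for all $z,z'\in\partial Q$. Consequently,
for a sample from $P_0$,
\begin{equation}\label{eq:osc}
2d_H(\ga(\aleph_n),Q)\ge\sup_{z,z'\in\partial Q}
\{\delta_{P_n}(z')-\delta_{P_n}(z)\}-o_P(n^{-1/2}).
\end{equation}
\end{lem}

\begin{proof}
If $b\ge f(z)$, then $S$ contains $B(z,b-f(z))$. Since $Q$ has a supporting
hyperplane at $z$, we get $d_H(S,Q)\ge b-f(z)$, which is trivial when
$b<f(z)$. Moreover, every point of $S$ is at distance at least
$f(z')-b-\omega$ from $z'\in Q$. Adding the two bounds proves the first claim.

Let $D_i^-$ and $D_i^+$ be the $(\mathbf k-1)$-th and $\mathbf k$-th smallest
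distances from $X_i$ to the other observations. Then
$D_i^-\le R_i(y)\le D_i^+$ for all $y$. By \eqref{eq:gamma}, for large $n$ the
first claim applies to $S=\ga(\aleph_n)$ and $f=\delta_{P_n}$, with $b$ the
$\lceil(1-\alpha)(n+1)\rceil$-th smallest $D_i^-$ and
$\omega=\max_i(D_i^+-D_i^-)$. Given $X_i$, the masses $P_0(B(X_i,D_i^\pm))$
are consecutive central order statistics of $n-1$ uniform variables. Except
with probability $C\exp(-cn^{1/3})$, they lie in $[1/4,3/4]$ and differ by at
most $n^{-2/3}$. Also $\max_i\|X_i\|=O_P(\log n)$. By \eqref{G1},
$\omega=O_P(n^{-2/3}\log n)$.
\end{proof}

We next build a large family of boundary points. Fix $w>0$ with
$B(0,2w)\subset Q$, and let $K\ge3$. For $3\le k\le K$ we now write
\[
I_k:=\{j:2^k<j\le2^{k+1}\},\qquad s_k:=\sigma_{2^{k+1}},\qquad
\Gamma_K:=\sum_{k=3}^K(2^ks_k)^{2/3}.
\]
Since the eigenvalues are monotone and $\Gamma_K\ge\Gamma_3>0$,
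\begin{equation}\label{eq:Gamma}
1+\sum_{j<2^{K+2}}(\lambda_j/j)^{1/3}\le C\,\Gamma_K .
\end{equation}
Let $v_3,\dots,v_K>0$ satisfy $\sum_k(v_k/s_k)^2\le w^2$. For signs
$\eps=(\eps_j)$ put
\begin{equation}\label{eq:z}
z_\eps:=te_1+\sum_{k=3}^K\sum_{j\in I_k}\eps_j\frac{v_k}{2^{k/2}\sigma_j}e_j ,
\end{equation}
where $t$ is the largest number for which $z_\eps\in Q$. The double sum has
norm at most $w$, so $t\ge w$. By symmetry, $t$ does not depend on $\eps$. All
the points $\pm z_\eps$ lie on $\partial Q$, have the same norm, and vanish on
coordinates $2,\dots,8$. With $v_0:=w\sigma_1\ge\max_kv_k$, we have
\begin{equation}\label{eq:sep}
\begin{aligned}
\|z_\eps+z_{\eps'}\|_\Sigma&\ge v_0&&\text{for all }\eps,\eps',\\
\|z_\eps-z_{\eps'}\|_\Sigma&\ge v_k&&\text{if $\eps$ and $\eps'$ differ on at least a quarter of }I_k .
\end{aligned}
\end{equation}

The next lemma, proved in Appendix~\ref{app}, describes how the spheres around
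two such points intersect. Write $m(\psi):=\int|y\psi(y)|\,dy$.

\begin{lem}\label{lem:two}
Let $z,z'\in\partial Q$ be distinct, have equal norms, and vanish on
coordinates $2,\dots,8$. Put $\Delta:=\|z-z'\|_\Sigma$. Then $Y_z$ has a
bounded continuous density, and the following hold with constants that do not
depend on $z,z'$.
\begin{enumerate}[(a)]
\item $P_0(|Y_z|\le v,\ Y_zY_{z'}<0)\ge cv$ for $0<v\le\Delta$.
\item If $\psi$ and $\chi$ are bounded, odd and compactly supported, then
\[
|\E\,\psi(Y_z)\chi(Y_{z'})|\le C\,m(\chi)
\min\{\Delta^{-1}\|\psi\|_\infty,\ \Delta^{-3}m(\psi)\}.
\]
\end{enumerate}
\end{lem}

\subsection{The threshold for root-\texorpdfstring{$n$}{n} consistency}

\begin{thm}\label{thm:iff}
Let $\aleph_n$ be a sample from $P_0$, and let $\alpha\in(0,1)$. If
$\sum_j(\lambda_j/j)^{1/3}<\infty$, then $d_H(\ga(\aleph_n),Q)=O_P(n^{-1/2})$.
Otherwise $\sqrt n\,d_H(\ga(\aleph_n),Q)\to\infty$ in probability.
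\end{thm}

\begin{proof}
Suppose that the series converges. Then $r_n=O(n^{-1/2})$. Its terms decrease,
so they are $O(1/j)$, that is, $\lambda_j=O(j^{-2})$. Taking
$m=\lceil\sqrt n\rceil$ gives $h_n=O(n^{-1/2})$. Now apply
Proposition~\ref{prop:gauss} and Theorem~\ref{thm:upper}.

Suppose that the series diverges, so that $\Gamma_K\to\infty$ by
\eqref{eq:Gamma}. Fix $K$, and use \eqref{eq:z} with
$v_k:=w\,\Gamma_K^{-1/2}(2^ks_k)^{1/3}s_k$. Let $\KK$ be the set of those $k$
for which $v_l\le2^{-(l-k)/2}v_k$ whenever $k\le l\le K$. For any $k$, a
maximizer $l$ of $2^{l/2}v_l$ over $[k,K]$ belongs to $\KK$ and satisfies
$2^kv_k\le2^{-(l-k)/2}2^lv_l$. Hence
\begin{equation}\label{eq:select}
\sum_{k\in\KK}\sqrt{2^kv_k}\ge c\sum_{k=3}^K\sqrt{2^kv_k}
=c\sqrt w\,\Gamma_K^{3/4}.
\end{equation}
For $k\in\KK$, the Gilbert--Varshamov bound gives a set
$T_k\subset\{\pm1\}^{I_k}$ with $\log|T_k|\ge2^k/8$, any two elements of which
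differ on at least a quarter of $I_k$. Let $T:=\prod_{k\in\KK}T_k$, with all
remaining signs set to $1$.

The variables $\|X-z_\eps\|$ have a common law. Its density $\ell$ at the
median $\beta$ satisfies $0<\ell\le C$, by \eqref{G1} and \eqref{G2}. By the
joint central limit theorem for sample medians, the vector
$\big(\ell\sqrt n(\delta_{P_n}(z_\eps)-\beta)\big)_{\eps\in T}$ converges in
law to a centred Gaussian vector $(G_\eps)$ with variances $1/4$ and
\[
\E(G_\eps-G_{\eps'})^2=P_0(Y_{z_\eps}Y_{z_{\eps'}}<0).
\]
If $I_k$ is the first block on which $\eps$ and $\eps'$ differ, this is at
least $cv_k$, by \eqref{eq:sep} and Lemma~\ref{lem:two}(a).

Let $G'_\eps:=\sum_{k\in\KK}\sqrt{v_k}\,\xi(\eps|k)$, where $\eps|k$ is the
initial segment of $\eps$ up to block $k$, and the $\xi(\cdot)$ are
independent standard normal variables. For the same pair $\eps,\eps'$,
\[
\E(G'_\eps-G'_{\eps'})^2=2\sum_{l\in\KK,\,l\ge k}v_l\le Cv_k .
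\]
Choosing the blocks greedily, one after another, shows that
$\E\max G'_\eps\ge c\sum_{k\in\KK}\sqrt{2^kv_k}$. The Sudakov--Fernique
inequality and \eqref{eq:select} then give
$\E\max G_\eps\ge c\,\Gamma_K^{3/4}$. The variance of $\max G_\eps$ is at most
$1/4$, and the symmetric statements hold for $\min G_\eps$. By Chebyshev's
inequality and \eqref{eq:osc},
\[
\liminf_{n\to\infty}\mathbb P\big(\sqrt n\,d_H(\ga(\aleph_n),Q)\ge c\,\Gamma_K^{3/4}\big)
\ge1-C\,\Gamma_K^{-3/2}.
\]
Letting $K\to\infty$ completes the proof.
\end{proof}

\subsection{The minimax rate under contamination}

We now assume that $j^p\lambda_j$ is almost decreasing. That is, for some
$p>1$ and $C_0<\infty$,
\begin{equation}\label{eq:decay}
l^p\lambda_l\le C_0\,j^p\lambda_j\qquad\text{for all }l\ge j .
\end{equation}
This covers all summable power laws and exponentially decaying spectra. An
\emph{estimator} is a set-valued function of the data whose Hausdorff distance
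to each fixed set is measurable. It may depend on $P_0$, $a$ and $\eta$.

\begin{thm}\label{thm:minimax}
Assume \eqref{eq:decay}, and let $0<a\le a_0$. There are $c,C,n_0>0$,
depending on $\Sigma,\alpha,a$, such that the following hold for $n\ge n_0$
and $0\le\eta\le c$.
\begin{enumerate}[(i)]
\item For every $P\in\PP_a$, every $\eta$-contamination and $0<x\le cn$, with
probability at least $1-3e^{-x}$,
\[
d_H(\ga(\tilde\aleph_n),Q(P))\le C\big(r_n+\eta+\sqrt{x/n}\big).
\]
\item For every estimator $\hat S$ there are $P\in\PP_a$ and an
$\eta$-contamination such that, with probability at least $c$,
\[
d_H(\hat S(\tilde\aleph_n),Q(P))\ge c\,(r_n+\eta).
\]
\item For an uncontaminated sample from $P_0$, we have
$d_H(\ga(\aleph_n),Q)\ge c\,r_n$ with probability at least $c$.
\end{enumerate}
\end{thm}

\begin{proof}
Let $J:=\max\{j:\sigma_j\ge j/n\}$, which tends to infinity with $n$. By
monotonicity of the eigenvalues, $r_n\ge(J\sigma_J/n)^{1/2}\ge J/n$. By
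\eqref{eq:decay}, $\sum_{j>m}\lambda_j\le Cm\lambda_m$. Taking $m=J+1$ gives
$h_n\le C(J+1)/n\le Cr_n$. Thus (i) follows from Proposition~\ref{prop:gauss}
and Theorem~\ref{thm:upper}.

For the lower bounds, we move mass across a sphere with a hidden centre, at
many scales at once.

\emph{Step 1: the scales.} Choose $K$ with $2^{K+1}\le J<2^{K+2}$. For
$3\le k\le K$ set
\[
a_k:=\Gamma_K^{-1/2}(2^ks_k)^{1/3}+2^{k-K},\qquad
v_k:=c_0\max_{k\le l\le K}2^{(l-k)/2}a_ls_l .
\]
We have $\sum_ka_k^2\le5$, and \eqref{eq:decay} gives
$(v_k/s_k)^2\le C_0c_0^2\sum_{l\ge k}2^{-(p-1)(l-k)}a_l^2$. We can therefore
fix $c_0$, independently of $n$, so that $\sum_k(v_k/s_k)^2\le w^2$. Define
$z_\eps$ by \eqref{eq:z}. Using $s_K\ge J/n$ and \eqref{eq:Gamma}, we obtain
\begin{equation}\label{eq:scales}
v_{k+1}\le\frac{v_k}{\sqrt2},\qquad v_K\ge\frac{c_02^K}{n},\qquad
\sum_{k=3}^K\sqrt{2^kv_k}\ge\sqrt{c_0}\,\Gamma_K^{3/4}\ge c\sqrt n\,r_n .
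\end{equation}

\emph{Step 2: the alternatives.} Let $M$ be a large constant and $\tau$ a
small one. Until they are fixed in Step 3, the constants $c,c',C$ do not
depend on them. Put $\zeta_0:=M/\sqrt n$ and $\zeta_k:=\tau(2^k/(nv_k))^{1/2}$
for $3\le k\le K$. Define
\[
\psi(y):=-\operatorname{sign}(y)\sum_{k\in\{0,3,\dots,K\}}\zeta_k\1\{|y|\le v_k\},
\qquad\varphi_\eps:=\psi(Y_{z_\eps})-\psi(Y_{-z_\eps}).
\]
By \eqref{eq:scales}, the numbers $\zeta_3,\dots,\zeta_K$ grow geometrically
and $\zeta_K\le C\tau$. Hence $\|\psi\|_\infty\le M/\sqrt n+C\tau\le a/2$ for
$\tau$ small and $n$ large. The function $\varphi_\eps$ is odd in $X$, so
$dP_\eps:=(1+\varphi_\eps)\,dP_0$ defines a law in $\PP_a$.

Write $z=z_\eps$. By the symmetry $X\mapsto-X$,
\begin{align*}
P_\eps(B(z,\beta))-\tfrac12=\tfrac12-P_\eps(B(-z,\beta))
&=\E\,\psi(Y_z)\big(\1\{Y_z\le0\}-\1\{Y_{-z}\le0\}\big)\\
&=\E\,|\psi(Y_z)|\,\1\{Y_zY_{-z}<0\}.
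\end{align*}
By \eqref{eq:sep} and Lemma~\ref{lem:two}(a), this is at least
$c\sum_k\zeta_kv_k$. By \eqref{eq:scales}, it is therefore at least
$g_n:=c(M/\sqrt n+\tau r_n)$. It follows from \eqref{G2} that
\[
P_\eps(B(z,\beta-c'g_n))\ge\frac{1+g_n}2,\qquad
P_\eps(B(-z,\beta+c'g_n))\le\frac{1-g_n}2 .
\]
Thus $\delta_{P_\eps}(-z)-\delta_{P_\eps}(z)\ge2c'g_n$. Lemma~\ref{lem:osc},
with $f=\delta_{P_\eps}$ and $\omega=0$, gives
\begin{equation}\label{eq:far}
d_H(Q(P_\eps),Q)\ge c'g_n .
\end{equation}
Moreover, by Chebyshev's inequality, for $M$ large,
\begin{equation}\label{eq:emp}
P_\eps^n\big(\delta_{P_n}(-z)-\delta_{P_n}(z)\ge2c'g_n\big)
\ge1-\frac{2}{ng_n^2}\ge\frac12 .
\end{equation}

\emph{Step 3: the second moment.} Let $\bar P$ be the average of $P_\eps^n$
over all sign vectors, and let $L:=d\bar P/dP_0^n$. For independent uniform
$\eps,\eps'$,
\[
\E L^2=\E_{\eps,\eps'}(1+\E\varphi_\eps\varphi_{\eps'})^n
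\le\E_{\eps,\eps'}\exp(n\,\E\varphi_\eps\varphi_{\eps'}).
\]
Let $k^*$ be the first $k$ such that $\eps$ and $\eps'$ differ on at least a
quarter of $I_k$, with $k^*:=K$ if there is none. Split $\psi=\psi_1+\psi_2$,
where $\psi_1$ collects the terms with $k\le k^*$. Put $v:=v_{k^*}$ and
$U:=(M+\tau2^{k^*/2})/\sqrt n$. For every $z\in\{\pm z_\eps,\pm z_{\eps'}\}$,
\begin{equation}\label{eq:three}
(\E\psi_1(Y_z)^2)^{1/2}\le CU,\qquad\|\psi_1\|_\infty\le CUv^{-1/2},\qquad
m(\psi_2)\le CUv^{3/2}.
\end{equation}
The first bound follows from the triangle inequality and
$P_0(|Y_z|\le v_k)\le Cv_k$. The second follows from the geometric growth of
$\zeta_k$. For the third, note that
$m(\psi_2)=\tau n^{-1/2}\sum_{k>k^*}(2^kv_k^3)^{1/2}$, and that $2^kv_k^3$
decreases geometrically by \eqref{eq:scales}.

Now $\E\varphi_\eps\varphi_{\eps'}$ is a signed sum of four terms
$\E\psi(Y_z)\psi(Y_{z'})$, with $z=\pm z_\eps$ and $z'=\pm z_{\eps'}$. In each
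of them, the product of the two $\psi_1$ factors contributes at most $CU^2$,
by the Cauchy--Schwarz inequality. If $k^*=K$, then $\psi_2=0$. Otherwise
$\|z-z'\|_\Sigma\ge v$ by \eqref{eq:sep}, and Lemma~\ref{lem:two}(b) with
\eqref{eq:three} bounds each of the other three products by $CU^2$.
Consequently
\[
n\,|\E\varphi_\eps\varphi_{\eps'}|\le C(M^2+\tau^22^{k^*}).
\]
For $k\ge4$, the event $k^*=k$ requires that $\eps$ and $\eps'$ differ on less
than a quarter of $I_{k-1}$. By Hoeffding's inequality, this has probability
at most $\exp(-2^k/16)$. Fix $M$ so that \eqref{eq:emp} holds, and fix $\tau$
small enough for Step 2 and for $C\tau^2\le1/32$. Summing over $k$ gives
$\E L^2\le C_1$, with $C_1$ independent of $n$. By the Cauchy--Schwarz
inequality,
\begin{equation}\label{eq:contig}
P_0^n(E)\ge\bar P(E)^2/C_1\qquad\text{for every event }E .
\end{equation}

\emph{Step 4: conclusion.} Let $E$ be the event that the supremum in
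\eqref{eq:osc} is at least $2c'g_n$. By \eqref{eq:emp}, $\bar P(E)\ge1/2$, so
$P_0^n(E)\ge1/(4C_1)$. Since $g_n\ge cr_n\ge cn^{-1/2}$, inequality
\eqref{eq:osc} proves (iii).

Given an estimator $\hat S$, take instead
$E:=\{d_H(\hat S(\aleph_n),Q)\ge c'g_n/2\}$. If $\bar P(E)\ge1/2$, then
$P_0^n(E)\ge1/(4C_1)$ by \eqref{eq:contig}. Otherwise $P_\eps^n(E^c)\ge1/2$
for some $\eps$, and on $E^c$ we have
$d_H(\hat S(\aleph_n),Q(P_\eps))\ge c'g_n/2$ by \eqref{eq:far}. This proves
(ii) when $\eta\le r_n$.

When $r_n<\eta\le a$, repeat Step 2 for a single $\eps$, keeping only the term
$k=0$ and taking $\zeta_0=\eta/2$. We obtain $P_1\in\PP_a$, within total
variation distance $\eta/2$ of $P_0$, with $d_H(Q(P_1),Q)\ge c\eta$. By
Markov's inequality, samples from $P_0$ and $P_1$ can be coupled so as to
differ in at most $\eta n$ places with probability at least $1/2$. On that
event, contaminate the second sample by turning it into the first. The common
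output is then at distance at least $c\eta/2$ from one of the two targets. So
in one of the two models this error occurs with probability at least $1/4$.
\end{proof}

\subsection{Examples}

\begin{cor}\label{cor:examples}
Let $P_0$ have eigenvalues $\lambda_j\asymp j^{-p}$ with $p>1$. In the sense
of Theorem~\ref{thm:minimax}, the Hausdorff error of the conformal region at
$P_0$ and the minimax rate over $\PP_a$, without contamination, both have
order
\[
n^{-1/2}\quad(p>2),\qquad n^{-1/2}(\log n)^{3/4}\quad(p=2),\qquad
n^{-p/(p+2)}\quad(1<p<2).
\]
\end{cor}

\begin{proof}
Here $J\asymp n^{2/(p+2)}$, and the sum in \eqref{eq:rates} has order
$\sum_{j\le J}j^{-(p+1)/3}$.
\end{proof}

Brownian motion and the Brownian bridge in $L^2[0,1]$ have $p=2$. Fractional
Brownian motion with Hurst index $H$ has $p=2H+1$ \cite{bronski}. Its rate is
therefore $n^{-1/2}$ for $H>1/2$, and $n^{-(2H+1)/(2H+3)}$ for $H<1/2$.
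Letting $p\downarrow1$ shows that no estimator can improve the exponent $1/3$
under Assumptions~\ref{A1} and~\ref{A2} alone.

\begin{rem}
Condition \eqref{eq:decay} is not needed in Theorems~\ref{thm:vc},
\ref{thm:upper} and~\ref{thm:iff}. For spectra that violate it and lie on the
divergent side of Theorem~\ref{thm:iff}, we do not determine the exact order
of the error.
\end{rem}

\appendix
\section{Technical results}\label{app}

\begin{lem}\label{lem:shell}
Suppose that $\E\langle X,z\rangle^2\le\|z\|_\Sigma^2$ for all $z$, and that
$\lambda_2>0$. Suppose also that, given the other coordinates, the first two
coordinates of $X$ have a conditional density bounded by $C_2(1+|x|)^{-3}$ on
$\R^2$. Then Assumption~\ref{A1} holds with $\Lambda\le CC_2/\sigma_2$, where
$C$ is absolute.
\end{lem}

\begin{proof}
Let $X^\flat$ be the projection of $X$ onto the coordinates $j\ge3$. Let
$y,y'\in\R^2$ consist of the first two coordinates of $z,z'$. Given $X^\flat$,
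the section of $A(z,t)$ is $\{x\in\R^2:|x|^2-2\langle x,y\rangle\le s\}$,
where $s=t-\|X^\flat\|^2+2\langle X^\flat,z\rangle$. Define $s'$ likewise. A
point with $|x|\le i$ in the symmetric difference of the two sections
satisfies
\[
\big|\,|x-y|^2-|y|^2-s\,\big|\le2i|y-y'|+|s-s'| .
\]
This region has area at most $2\pi$ times the right-hand side. Summing over
the rings $i-1\le|x|<i$ bounds the conditional probability by
$CC_2(|y-y'|+|s-s'|)$. Finally, $|y-y'|\le\|z-z'\|_\Sigma/\sigma_2$ and
$\E|s-s'|\le|t-t'|+2\|z-z'\|_\Sigma$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:gauss}]
Let $P\in\PP_a$ with $a\le1/8$. Lemma~\ref{lem:shell} applies to $P_0$, and
$P\le2P_0$. This gives Assumption~\ref{A1} and \eqref{G2}.

Put $F(z,r):=P_0(B(z,r))$. Gaussian measures are log-concave \cite{borell74},
so $F$ is jointly log-concave in $(z,r)$. It is also invariant under sign
changes of the coordinates of $z$. By Markov's inequality,
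$F(z,\|z\|+4)\ge15/16$. Concavity then shows that $\log F(z,\cdot)$ has slope
at least $\log(15/14)/(\|z\|+4)$ wherever $1/8\le F\le7/8$. Since
$|P-P_0|\le a$ on all sets and $P\ge P_0/2$, inequality \eqref{G1} follows. It
implies Assumption~\ref{A2}(i) for any fixed $R$. It also implies that
$|\delta_P-\delta_{P_0}|\le Ca$ on bounded sets.

Since $\delta_P$ is $1$-Lipschitz, $Q_{b+s}\supset Q_b+B(0,s)$. As
$\sigma_1\le1$, the Gaussian isoperimetric inequality \cite{borell75} gives
\[
\Phi^{-1}(P_0(Q_{b+s}))\ge\Phi^{-1}(P_0(Q_b))+s ,
\]
where $\Phi$ is the standard normal distribution function. Hence
$P(Q_{b+s})-P(Q_b)\ge cs$ whenever both masses are within
$\min\{\alpha,1-\alpha\}/2$ of $1-\alpha$. Apply this to the pairs of levels
$(\beta_\alpha,\beta_\alpha+\kappa u)$ and
$(\beta_\alpha-\kappa u,\beta_\alpha-\kappa u/2)$. For small $u$ and
$\kappa\ge2/c$, it rules out the failure of either inequality in
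Assumption~\ref{A2}(ii).

Let $\beta$ be the calibrated level of $P_0$. The sets $Q_b$ with
$b\le\beta+1$ lie in a fixed ball, because $P(B(0,4))\ge3/4$. Property (ii)
for $P_0$ and the bound on $|\delta_P-\delta_{P_0}|$ now give
$|\beta_\alpha-\beta|\le Ca$ for small $a$. In particular, a common $R$ can be
chosen.

The set $Q(P_0)=\{z:F(z,\beta)\ge1/2\}$ is closed, bounded, convex and
invariant under sign changes. Suppose that $z$ has a nonzero coordinate $z_j$,
and let $r>0$. Then $F(z,r)\le F(z_je_j,r)$ by symmetry and log-concavity.
Also $F(z_je_j,r)<F(0,r)$, by conditioning on the other coordinates. So $0$ is
the unique minimizer of $\delta_{P_0}$. As $P_0(\{0\})=0$, we get
$\delta_{P_0}(0)<\beta$, and $0$ is an interior point of $Q(P_0)$.

It remains to prove (iii). Fix $b_1\in(\delta_{P_0}(0),\beta)$, so that
$F(0,b_1)>1/2$. Suppose that $r:=\delta_P(z)\in[b_1,\beta+1]$. Then
$|F(z,r)-1/2|\le a$. For small $a$ and $s\in[0,1]$, log-concavity gives
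\[
F((1-s)z,r)-F(z,r)\ge s\,F(z,r)\log\frac{F(0,r)}{F(z,r)}\ge cs .
\]
By \eqref{G2}, replacing $P_0$ by $P$ changes this difference by at most
$Cas$. So $P(B((1-s)z,r))\ge1/2+cs/2$ once $a$ is small enough. Using
\eqref{G2} again, we get $\delta_P((1-s)z)\le\delta_P(z)-c's$. For small $u$,
the choice $s=2u/c'$ shows that every point of $Q_{\beta_\alpha+u}$ is within
$Cu$ of $Q_{\beta_\alpha-u}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:two}]
The variable $W:=\sum_{j=2}^8\langle X,e_j\rangle^2$ has a characteristic
function that is $O(|t|^{-7/2})$. It therefore has a density $f\in C^2(\R)$
with $f,f',f''$ bounded.

Let $g:=\langle X,z-z'\rangle/\Delta$. This variable is standard normal, and
$Y_{z'}=Y_z+2\Delta g$ because $\|z\|=\|z'\|$. After deleting coordinates
$2,\dots,8$, the vector $X$ can be written as $V+ge$, where
$e:=\Sigma(z-z')/\Delta$. Here $\|e\|\le1$, $\E\|V\|^2\le1$, and $W,V,g$ are
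independent. Thus $(Y_z,g)$ has density
\[
q(y,s)=\Phi'(s)\,\E f\big(y+\beta^2-\|V+se-z\|^2\big).
\]
Since $Q$ is bounded, $q$ and its partial derivatives of order at most two are
bounded by $Ce^{-s^2/4}$. In particular, $Y_z$ has a bounded continuous
density.

(a) By \eqref{G1}, $\int q(0,s)\,ds\ge c$. The bounds on $q$ and
$\partial_yq$ then provide constants $s_0,y_0>0$ and a sign $\iota$ such that
\[
\int_{\iota s\ge s_0}q(y,s)\,ds\ge c/8\qquad\text{for }|y|\le y_0 .
\]
Put $v':=\min\{v,y_0,s_0\Delta\}$. Since $v\le\Delta\le C$, we have
$v'\ge c'v$. The event $\{0<-\iota Y_z<v',\ \iota g\ge s_0\}$ has probability
at least $cv'/8$, and on it $\iota Y_{z'}>0$.

(b) The pair $(Y_z,Y_{z'})$ has density
$p(y,y')=(2\Delta)^{-1}q(y,(y'-y)/(2\Delta))$. As $\Delta\le C$,
\[
\sup_{y'}\int|\partial_{y'}p(y,y')|\,dy\le C\Delta^{-1},\qquad
|\partial_y\partial_{y'}p|\le C\Delta^{-3}.
\]
Both $\psi$ and $\chi$ have integral zero. In
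$\iint\psi(y)\chi(y')p(y,y')\,dy\,dy'$ we may therefore replace $p(y,y')$ by
$p(y,y')-p(y,0)$, which gives the first bound. We may also replace it by
$p(y,y')-p(y,0)-p(0,y')+p(0,0)$, which gives the second.
\end{proof}

\end{document}
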